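\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\FGT}{\mathit{FGT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Simpler Analysis of Triangle Counting with Fine-Grained Privacy Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a decentralized social network, triangles must be counted from reports of users who see only their own edges, and some edges need more protection than others. Zheng, Deng, Zhang, Shen and Cao gave a two-round mechanism for this task. Their main result is that it respects the privacy budget of every edge, is unbiased, and has a variance to which each user contributes according to her own budget. We give a simpler proof of this result, for any number of privacy levels and with an explicit constant. For accuracy, we group the noise by the user who generated it. The groups are independent, so no covariances, common neighbors or 4-cycles have to be counted. For privacy, we place the two values of a local count in one interval, which removes the case analysis and accounts for clipping at no extra cost. The original mechanism leaves its clipping rule open. We specify one, and show that the choice cannot be arbitrary.
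\end{abstract}

\section{Introduction}

Nobody in a decentralized social network holds the whole graph. An analyst who wants a subgraph count must ask the users, and their answers must not expose individual relationships. Triangles are the first difficult case, because a user cannot see whether two of her friends are adjacent. Imola, Murakami and Chaudhuri \cite{IMC21} handle this in two rounds. The users first publish a noisy graph, and then each user consults it for the third edge of her triangles.

Zheng et al.\ \cite{ZDZSC} adapt this protocol to edges with different privacy budgets, under a notion they call fine-grained relationship differential privacy (FGR-DP). Their main result \cite[Theorems 4 and 5]{ZDZSC} says that the adapted protocol satisfies FGR-DP, is unbiased, and has variance $O(\sum_l n_l f(\eps_l))$. Here $n_l$ users have budget $\eps_l$, and $f$ is an explicit decreasing function. Thus a few demanding users do not impose their error rate on everyone else.

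The existing arguments are elementary, and their effort goes into two places. First, the second-round messages are correlated, since several users may read the same noisy edge. Second, the sensitivity of a message must be bounded when it mixes several noise levels and is computed from a clipped neighbor list. This paper shortens both steps, without changing the estimator or the amount of noise. Our contributions are the following.
\begin{enumerate}
\item We prove privacy with one interval bound. It covers all privacy levels, whether a new edge enlarges the clipped list, displaces a member of it, or is discarded.
\item We prove the variance bound by writing the estimate as a sum of $n$ independent terms, one per user. Each term is bounded by the triangle inequality for standard deviations.
\item We show by an example that the privacy claim needs a condition on the clipping rule.
\end{enumerate}

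Section~\ref{sec:related} reviews earlier analyses and the ideas we take from them. Sections~\ref{sec:prelim} and~\ref{sec:fgr} set up the model and the privacy notion. Section~\ref{sec:mech} contains the proofs, and Section~\ref{sec:concl} concludes. For experiments with the mechanism we refer to \cite{ZDZSC}.

\section{Related Work}\label{sec:related}

\textbf{Graph analysis with LDP.}
The two-round protocol under local differential privacy (LDP) is due to Imola et al.\ \cite{IMC21}. So are relationship DP and the device of letting only one endpoint of an edge use it in a given round. Their later work \cite{IMC22} analyzes the variance through 4-cycles, as do Hillebrand, Suppakitpaisarn and Shibuya \cite{HSS} and Mundra et al.\ \cite{MPSL}. Zheng et al.\ \cite{ZDZSC} use the closely related sum of squared common-neighbor counts. Chen and Peng \cite{CP} also start from these counts, and reduce their effect with a different, three-round protocol that is more accurate under a uniform budget.

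We borrow two further ideas. Eden, Liu, Raskhodnikova and Smith \cite{ELRS} observed that the analysis becomes easier if each noisy bit is debiased at once. Hillebrand et al.\ \cite{HSS} use such bits in a two-round count and bound the sensitivity by their range. Theirs is the closest privacy proof to ours. It treats clipping by the restricted sensitivity method of Blocki et al.\ \cite{BBDS}, which triples the Laplace scale, so it does not give the noise level of \cite{ZDZSC}.

\textbf{Fine-grained LDP.}
For tabular data, protection that depends on the input was studied by Murakami and Kawamoto \cite{MK} and by Gu et al.\ \cite{GLXC}. The graph notion used here, the rule that turns edge levels into node levels, and the sorting of nodes by level all come from \cite{ZDZSC}.

\section{Problem Statement and Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $G$ be a simple undirected graph on nodes $v_1,\dots,v_n$, with adjacency matrix $(a_{ij})$, degrees $d_i$ and maximum degree $d_{\max}$. Its number of triangles is
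\[
f_\triangle(G)=\sum_{i<j<k}a_{ij}a_{ik}a_{jk}.
\]
The clipping threshold is a public integer $D\ge1$, written $\tilde d_{max}$ in \cite{ZDZSC}. We write $\sd$ for standard deviation. By the triangle inequality in $L^2$, we have $\sd(X+X')\le\sd(X)+\sd(X')$ however $X$ and $X'$ depend on each other.

\begin{definition}[Laplace noise \cite{DMNS}]
The distribution $\Lap(\lambda)$ has density $e^{-|z|/\lambda}/(2\lambda)$.
\end{definition}

Its mean is $0$ and its variance is $2\lambda^2$. A shift by $\Delta$ changes the density at any point by a factor of at most $e^{|\Delta|/\lambda}$.

\begin{definition}[Debiased randomized response \cite{Warner,ELRS}]
Let $a$ be a bit and $\beta>0$. Put
\[
r=\frac1{e^\beta-1},\qquad p=\frac{e^\beta}{e^\beta+1}=\frac{1+r}{1+2r}.
\]
Let $B=a$ with probability $p$ and $B=1-a$ otherwise. The \emph{report} of $a$ with budget $\beta$ is
\[
Y=\frac{B-(1-p)}{2p-1}=(1+2r)B-r.
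\]
\end{definition}

Flipping $a$ changes the probability of either outcome by a factor of at most $e^\beta$. From $\E B=(a+r)/(1+2r)$ and $\V B=p(1-p)$ we get
\begin{equation}\label{eq:report}
Y\in[-r,1+r],\qquad \E Y=a,\qquad \V Y=r(1+r).
\end{equation}

\subsection{Problem Statement}

User $v_i$ knows row $i$ of the adjacency matrix and has her own random coins. All random draws are independent. The users send messages to an untrusted analyst, who may broadcast them between rounds and finally outputs an estimate. The \emph{transcript} is the list of all messages. Privacy is required of the whole transcript, on all graphs. Accuracy is required, as in \cite{ZDZSC}, when $d_{\max}\le D$.

\section{Fine-grained Relationship DP}\label{sec:fgr}

\subsection{Definition}

Fix budgets $0<\eps_1<\dots<\eps_L$. Each pair of nodes, adjacent or not, has a public level $l(i,j)=l(j,i)\in\{1,\dots,L\}$.

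\begin{definition}[FGR-DP \cite{ZDZSC}]
A protocol with transcript $\mathcal T$ satisfies FGR-DP if, whenever $G$ and $G'$ differ only in the edge $\langle v_i,v_j\rangle$,
\[
\Pr[\mathcal T(G)\in\mathcal S]\le e^{\eps_{l(i,j)}}\Pr[\mathcal T(G')\in\mathcal S]
\]
for every measurable set $\mathcal S$.
\end{definition}

\subsection{Implementation}

Node $v_i$ takes the level $l(v_i)=\min_{j\ne i}l(i,j)$ and the budget $x_i=\eps_{l(v_i)}$. Let $n_l$ be the number of nodes of level $l$. We number the nodes in order of level, so that
\begin{equation}\label{eq:budgets}
x_1\le\dots\le x_n,\qquad \max\{x_i,x_j\}\le\eps_{l(i,j)}.
\end{equation}
The proofs use nothing else about the levels.

\section{Subgraph Counting Mechanism}\label{sec:mech}

\subsection{Triangle Counting}

Fix $\alpha\in(0,1)$, the share of the budget spent in Round~1, and put
\begin{equation}\label{eq:params}
r_i=\frac1{e^{\alpha x_i}-1},\qquad
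\lambda_i=\frac{D(1+2r_i)}{(1-\alpha)x_i}.
\end{equation}
By \eqref{eq:budgets}, $r_1\ge\dots\ge r_n>0$. Given reports $Y_{jk}$ for $j<k$ and a set $S$ of indices, write
\[
W(S)=\sum_{j,k\in S,\ j<k}Y_{jk}.
\]

\begin{algorithm}[t]
\caption{The triangle mechanism of \cite{ZDZSC}, written with debiased reports.}\label{alg:tri}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{Neighbor lists of $G$; budgets $x_1\le\dots\le x_n$; $D$; $\alpha$.}
\Output{An estimate $\FGT(G)$ of $f_\triangle(G)$.}
\For{each node $v_k$ \textup{(Round 1)}}{
  For each $j<k$, publish a report $Y_{jk}$ of $a_{jk}$ with budget $\alpha x_k$\;
}
\For{each node $v_i$ \textup{(Round 2)}}{
  Let $S_i$ be the $D$ largest elements of $\{j>i:a_{ij}=1\}$, or all of them if there are fewer\;
  Draw $Z_i\sim\Lap(\lambda_i)$ and upload $\hat w_i=W(S_i)+Z_i$\;
}
\Return $\sum_{i=1}^n\hat w_i$\;
\end{algorithm}

Algorithm~\ref{alg:tri} is \cite[Algorithm 2]{ZDZSC}, together with its multi-level extension, in different notation. There, $v_i$ keeps two counters for each level $l$. The first, $s$, counts the pairs $j<k$ in $S_i$ with $l(v_k)=l$. The second, $t$, counts those among them whose noisy bit is $1$. She adds up $(t-(1-p_l)s)/(2p_l-1)$ over the levels, where $p_l=e^{\alpha\eps_l}/(e^{\alpha\eps_l}+1)$. Each summand is the sum of $Y_{jk}$ over the pairs counted by $s$, so the total is $W(S_i)$. The Laplace scales agree because $1/(2p-1)=1+2r$.

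The only detail we add is which neighbors are clipped, which \cite{ZDZSC} leaves open. We drop the smallest indices first, and return to this choice in Section~\ref{sec:clip}.

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:tri} satisfies FGR-DP.
\end{theorem}

\begin{proof}
Let $G$ and $G'$ differ in $\langle v_i,v_j\rangle$, where $i<j$, and fix a transcript. Its density is a product with one factor for each report and each upload. Only the factors of $Y_{ij}$ and $\hat w_i$ depend on $a_{ij}$. The first changes by a factor of at most $e^{\alpha x_j}$.

For the second, let $S_i$ and $S_i'$ be the two clipped sets. A new neighbor displaces at most one old one, so each set consists of $C=S_i\cap S_i'$ and at most one more index. Hence each of $W(S_i)$ and $W(S_i')$ equals $W(C)$ plus at most $D$ reports. These reports come from nodes after $v_i$, so they lie in $[-r_i,1+r_i]$, an interval containing $0$. Therefore
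\begin{equation}\label{eq:interval}
W(S_i),\,W(S_i')\in W(C)+[-Dr_i,\;D(1+r_i)].
\end{equation}
This interval has length $D(1+2r_i)=(1-\alpha)x_i\lambda_i$, so the density of $\hat w_i$ changes by a factor of at most $e^{(1-\alpha)x_i}$. Finally, $\alpha x_j+(1-\alpha)x_i\le\eps_{l(i,j)}$ by \eqref{eq:budgets}.
\end{proof}

\begin{theorem}\label{thm:accuracy}
If $d_{\max}\le D$, then $\E[\FGT(G)]=f_\triangle(G)$ and
\[
\V[\FGT(G)]\le 8\sum_{l=1}^L n_l f(\eps_l),
\]
where $f$ is the decreasing function
\[
f(x)=\frac{e^{\alpha x}}{(e^{\alpha x}-1)^2}
\left(D^3+\frac{e^{\alpha x}}{((1-\alpha)x)^2}D^2\right).
\]
\end{theorem}

\begin{proof}
Nothing is clipped. Grouping the random terms by the user who drew them gives
\begin{equation}\label{eq:regroup}
\FGT(G)=\sum_{k=1}^n\Biggl(Z_k+
\sum_{\substack{i<k\\ a_{ik}=1}}\ \sum_{\substack{j:\,i<j<k\\ a_{ij}=1}}Y_{jk}\Biggr).
\end{equation}
Since $\E Z_k=0$ and $\E Y_{jk}=a_{jk}$, the mean is $f_\triangle(G)$.

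The $k$th bracket depends only on the coins of $v_k$, so the variances of the brackets add. Inside it, each sum over $j$ has at most $D$ independent terms, and so has standard deviation at most $\sqrt{Dr_k(1+r_k)}$. There are at most $D$ such sums, so their total has standard deviation at most $D\sqrt{Dr_k(1+r_k)}$. Adding the independent $Z_k$, we obtain
\[
\V[\FGT(G)]\le\sum_{k=1}^n\bigl(D^3r_k(1+r_k)+2\lambda_k^2\bigr).
\]
In terms of $r=1/(e^{\alpha x}-1)$, which decreases with $x$,
\[
f(x)=D^3r(1+r)+\left(\frac{D(1+r)}{(1-\alpha)x}\right)^2 .
\]
So $f$ is decreasing, and the $k$th summand is at most $8f(x_k)$ because $1+2r_k\le2(1+r_k)$.
\end{proof}

This completes the proof of the main result. The remaining two subsections discuss its scope.

\subsection{Clipping}\label{sec:clip}

The proof of Theorem~\ref{thm:privacy} needs only that an edge $\langle v_i,v_j\rangle$ with $i<j$ leaves $S_j$ unchanged, and moves at most one index into $S_i$ and at most one out. This holds under every clipping rule if both graphs have maximum degree at most $D$. It holds on all graphs if $v_i$ selects among her later neighbors by any ranking that is independent of $G$. By conditioning on a random ranking, the theorem also covers uniformly random selection among later neighbors. Theorem~\ref{thm:accuracy} does not depend on the rule.

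If an earlier neighbor can displace a later one, the privacy claim can fail.

\textbf{Example.}
Suppose each node keeps the $D$ smallest indices of her whole neighbor list. Take $n=D+2$ and a single budget $\eps$, and let $r$ and $\lambda$ be as in \eqref{eq:params}. In $G$, join $v_1$ to $v_3,\dots,v_{D+1}$ and $v_2$ to $v_3,\dots,v_{D+2}$. Obtain $G'$ by adding $\langle v_1,v_2\rangle$. Then $S_1$ gains the index $2$ and $S_2$ loses the index $D+2$.

Consider the transcript in which every report equals $1+r$ and every $\hat w_i$ equals the value of $W(S_i)$ in $G'$. Each of $W(S_1)$ and $W(S_2)$ differs by $(D-1)(1+r)$ between the two graphs. The logarithm of the density ratio is therefore
\[
\alpha\eps+\frac{2(D-1)(1+r)}{\lambda},
\]
which exceeds $\eps$ exactly when $D>2(1+r)$. The densities are continuous in the uploads, so FGR-DP then fails on a set of positive probability.

\subsection{Multi-level Protection}

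For $L=2$, Theorems~\ref{thm:privacy} and~\ref{thm:accuracy} are Theorems 4 and 5 of \cite{ZDZSC}. For larger $L$ they give the extension stated in Section V-C of that paper, with no further argument. The constant $8$ cannot be lowered. On the edgeless graph with a single budget $\eps$ the variance is $2n\lambda^2$, and $2\lambda^2/f(\eps)\to8$ as $\eps\to0$.

\begin{table}[t]
\caption{Ingredients of Three Analyses}\label{tab:compare}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}llll@{}}
\toprule
 & Zheng et al.\ \cite{ZDZSC} & Hillebrand et al.\ \cite{HSS} & This paper\\
\midrule
Levels & one case each & uniform budget & no cases\\
Sensitivity & signs of four counters & range of a report & interval \eqref{eq:interval}\\
Displacement & not treated & restricted sensitivity & interval \eqref{eq:interval}\\
Correlations & common neighbors & 4-cycles & not computed\\
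\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares our proof with the original one and with the closest later analysis, which concerns a variant of the protocol. The earlier variance arguments measure how often a noisy edge is reused, and then sum these overlaps over the graph. In \eqref{eq:regroup}, all uses of a noisy edge fall in one bracket, where the triangle inequality absorbs them. Each bracket also involves only one budget, which is why the levels need no separate treatment. Counting 4-cycles does give finer information on particular graphs, but the theorem does not require it.

\section{Conclusions}\label{sec:concl}

The guarantees of the fine-grained triangle mechanism of Zheng et al.\ follow from two observations. On neighboring graphs, the two values of a local count lie in one interval whose length matches the Laplace noise. And the estimate, although its $n$ uploads are correlated, is a sum of $n$ independent terms once the noise is grouped by its origin. The resulting proof uses only basic properties of the two noise distributions and the triangle inequality, and it is the same for every number of privacy levels.

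\end{document}
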